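\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\title{\bfseries\Large Noise-Stable Polynomial Classifiers Need Few Features:\\
A Junta Theorem via Hypercontractivity for Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\{-1,1\}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
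\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how many input features are needed to approximate a polynomial classifier that is robust to random noise. Let $f$ be a degree-$d$ polynomial threshold function on the uniform Boolean cube whose noise sensitivity at rate $\delta$ is at most $c_d\eps\sqrt\delta$. We prove that, for each fixed $d$, it is $\eps$-close to a degree-$d$ threshold function of $\delta^{-1}(\log(1/\eps))^{d-1+o(1)}$ features, namely those of largest noisy influence. Bourgain's general theorem gives a bound exponential in $1/\delta$, and polynomial bounds had been published only for halfspaces. We also show that (i) the noise threshold and both exponents are optimal, and the size is optimal up to a constant for $d\le2$; (ii) under a bound $I$ on total influence the optimal size is $(I/\eps)^2(\log(1/\eps))^{d-1+o(1)}$; and (iii) these classifiers can be learned from a number of examples logarithmic in the dimension. The main tool is a hypercontractive inequality for a vector of polynomials divided by its own length, with no assumption on the denominator.
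\end{abstract}

\section{Introduction}

Feature selection replaces a classifier by a \emph{junta}, a function of a few of its inputs. Robustness alone makes this possible. Friedgut \cite{Fri98} showed that a Boolean function of total influence $I$ is $\eps$-close to a junta of size $2^{O(I/\eps)}$. Bourgain \cite{Bou02} assumed only that the noise sensitivity at one rate $\delta$ is at most $(\eps\sqrt\delta)^{1+o(1)}$, which allows unbounded total influence, and obtained size $2^{O(1/\delta)}\mathrm{poly}(1/\eps)$. Diakonikolas and Servedio \cite{DS09} made Friedgut's bound polynomial for halfspaces and asked for two extensions: one to polynomial threshold functions (PTFs) of degree $d$, and one to Bourgain's theorem. For halfspaces, Diakonikolas, Jaiswal, Servedio, Tan and Wan \cite{DJSTW} then obtained size $O(\delta^{-2}\log(1/\delta)\log(1/\eps))$ when the noise sensitivity is $O(\eps^{(2-\delta)/(1-\delta)}\sqrt\delta)$.

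We prove both extensions at once: a polynomial form of Bourgain's theorem for PTFs of every degree. The difficulty for $d\ge2$ is that the features which matter after conditioning on some inputs depend on the values of those inputs. Their relative importance is a ratio of polynomials, and on the cube the denominator can be arbitrarily small with constant probability. We control such ratios by restricting them to random subspaces of low dimension.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item \textbf{Junta theorem under noise stability.} Noise sensitivity at most $c_d\eps\sqrt\delta$ gives a junta of size $\delta^{-1}(\log(1/\eps))^{d-1+o(1)}$ (Thm.~\ref{thm:main}). For halfspaces the size is $O(1/\delta)$, which improves both the hypothesis and the conclusion of \cite{DJSTW}. For quadratic classifiers it is $O(\delta^{-1}\log(1/\eps))$.
\item \textbf{Optimality.} For fixed $d$, the hypothesis is optimal up to a constant factor, and neither exponent in the size can be lowered (Thm.~\ref{thm:lower}). The $o(1)$ is present only for $d\ge3$.
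\item \textbf{Total influence.} The case $\delta\to0$ gives the optimal exponents under an influence bound, and implies Conjecture~1 of \cite{DS09} (Cor.~\ref{cor:inf}).
\item \textbf{Hypercontractivity for ratios.} Every vector $q$ of degree-$d$ polynomials satisfies $\sum_a\norm{q_a/|q|}_r^2\le r^{d+o(1)}$ as $r\to\infty$, and the exponent $d$ is optimal (Sec.~\ref{sec:ratios}).
\item \textbf{Learning.} An agnostic sample bound that is logarithmic in the number of features and polynomial in $1/\delta$ and $1/\eps$ (Cor.~\ref{cor:learn}).
\end{enumerate}

\section{Preliminaries: Threshold Functions and Noise}

The cube $\cube^n$ carries the uniform measure $\mu$. We write $\norm{\cdot}_r$ for the $L_r(\mu)$ norm, $|\cdot|$ for the Euclidean norm, and $\clip(t)=\max\{-1,\min\{1,t\}\}$. The letters $c,C$ denote positive absolute constants unless they carry subscripts. For $g=\sum_S\hat g(S)x^S$, put
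\[
D_ig(x)=\tfrac12\big(g(x^{i\to1})-g(x^{i\to-1})\big),\qquad T_\rho g=\sum_S\rho^{|S|}\hat g(S)x^S .
\]
Thus $T_\rho g(x)=\E g(x')$, where $x'$ has independent $\pm1$ coordinates with means $\rho x_i$. Also $D_iT_\rho=\rho T_\rho D_i$.

\begin{definition}[PTFs and juntas]
A degree-$d$ PTF is a function $f=\sgn p$ on $\cube^n$, where $p$ is multilinear of degree at most $d$ and $\sgn0=1$. A $k$-junta depends on at most $k$ coordinates. Two functions are $\eps$-close if they differ with probability at most $\eps$.
\end{definition}

\begin{definition}[Noise sensitivity and influence]
Let $f$ take values $\pm1$, let $\delta\in(0,1/2]$, and put $\rho=1-2\delta$. The noise sensitivity $\NS_\delta(f)$ is the probability that $f$ changes when each bit of a uniform input is flipped independently with probability $\delta$. Equivalently,
\[
\NS_\delta(f)=\tfrac12\norm{f-T_\rho f}_1=\tfrac12\sum_S(1-\rho^{|S|})\hat f(S)^2 .
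\]
The total influence is $\Inf(f)=\sum_i\norm{D_if}_2^2$. The noisy influence of feature $i$ is $\theta_i=\norm{D_iT_\rho f}_2^2$.
\end{definition}

Since $j\rho^{2j}\le(1-\rho^j)/(1-\rho)\le j$ for integers $j\ge0$,
\begin{equation}\label{eq:budget}
\sum_i\theta_i\le\NS_\delta(f)/\delta\le\Inf(f).
\end{equation}

\begin{definition}[Ratio constant]
For $d\ge0$ and $r\ge2$, let
\[
H_d(r)=\sup_q\ \sum_a\norm{q_a/|q|}_r^2 ,
\]
where $q=(q_a)_a$ ranges over all finite vectors of multilinear polynomials of degree at most $d$, in any number of variables. We set $0/0=0$. Note that $H_0(r)=1$.
\end{definition}

We use three standard consequences of hypercontractivity \cite[Ch.~9]{OD14}. For $P$ of degree at most $d$, $r\ge2$, $A\subseteq\cube^n$ and $\rho\in[0,1]$,
\begin{equation}\label{eq:hc}
\norm P_r\le(r-1)^{d/2}\norm P_2,\qquad
\norm P_2\le e^d\norm P_1,\qquad
\inner{\one_A}{T_\rho\one_A}\le\mu(A)^{2/(1+\rho)} .
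\end{equation}
We also use a pointwise gradient bound: if $|g|\le1$ and $0\le t<1$, then
\begin{equation}\label{eq:grad}
\sum_i(T_tD_ig)(x)^2\le\frac1{1-t^2}\qquad\text{for all }x.
\end{equation}
Indeed, let $x'$ have independent $\pm1$ coordinates with means $tx_i$. The variables $(x_i'-tx_i)/\sqrt{1-t^2}$ are orthonormal, and their inner products with $g(x')$ are $\sqrt{1-t^2}\,(T_tD_ig)(x)$. Bessel's inequality gives \eqref{eq:grad}.

\section{Feature Selection by Noisy Influence}\label{sec:main}

\begin{algorithm}[ht]
\caption{Feature selection by noisy influence}\label{alg}
\begin{algorithmic}[1]
\Require A degree-$d$ PTF $f$, a noise rate $\delta$, an integer $k\ge1$.
\Ensure A degree-$d$ PTF on at most $k$ features.
\State \textbf{Score:} Compute the noisy influences $\theta_1,\dots,\theta_n$.
\State \textbf{Select:} Let $J$ index the $\min\{k,n\}$ largest scores, and let $U=[n]\setminus J$.
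\State \textbf{Freeze:} Write $x=(y,z)\in\cube^J\times\cube^U$. Choose $z^*$ minimizing $\Pr[f(y,z)\ne f(y,z^*)]$.
\State \Return $g(y,z)=f(y,z^*)$.
\end{algorithmic}
\end{algorithm}

In the next three lemmas, $f=\sgn p$ is a degree-$d$ PTF with $d\ge1$, $\eta=\NS_\delta(f)$, and $U\subseteq[n]$ is arbitrary. Write $x=(y,z)$ with $z\in\cube^U$, and put
\[
b(y)=\min_{v=\pm1}\Pr_z[f(y,z)=v],\qquad
\Gamma_d(r)=d^3\max_{1\le j\le d}r^{j-1}H_{d-j}(r).
\]

\begin{lemma}[Smooth surrogate]\label{lem:smooth}
There are a function $h:\cube^n\to[-1,1]$, a vector $A=(A_i)_i$ of nonnegative functions, and sets $E_i$, such that $|D_ih|\le A_i+\one_{E_i}$ pointwise and
\[
\norm{f-h}_1\le4\eta,\qquad \E|A|\le12\eta/\sqrt\delta,\qquad\mu(E_i)\le64\theta_i .
\]
\end{lemma}

\begin{proof}
Let $s=T_{1-2\delta}f$ and $h=\clip(2s)$. Since $f=\clip(2f)$, we have $\norm{f-h}_1\le2\norm{f-s}_1=4\eta$. Put
\[
F=\{|s|<3/4\},\qquad E_i=\{|D_is|\ge1/8\},\qquad A_i=2|D_is|\one_F .
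\]
Markov's inequality gives $\mu(E_i)\le64\theta_i$. It also gives $\mu(F)\le8\eta$, because $|f-s|>1/4$ on $F$. By \eqref{eq:grad}, $\sum_i(D_is)^2\le1/(2\delta)$, so $\E|A|\le16\eta/\sqrt{2\delta}\le12\eta/\sqrt\delta$.

We always have $|D_ih|\le\min\{1,2|D_is|\}$, which proves the pointwise bound on $E_i\cup F$. At any other point, $|s|\ge3/4$ and flipping bit $i$ changes $s$ by less than $1/4$. Hence $D_ih=0$ there.
\end{proof}

\begin{lemma}[Clipped witness]\label{lem:witness}
There is $G:\cube^n\to[-1,1]$ such that $\Cov_z(f,G)\ge e^{-2d}b(y)$ for every $y$, and
\[
\sum_{i\in U}\norm{D_iG}_r^2\le\Gamma_d(r)\qquad\text{for every }r\ge2 .
\]
\end{lemma}

\begin{proof}
Write $p(y,z)=\sum_{S\subseteq U}c_S(y)z^S$, where $|S|\le d$ and $\deg c_S\le d-|S|$. Define
\[
N(y)=\Big(\sum_Sc_S(y)^2\Big)^{1/2},\qquad G=\clip(p/N).
\]
If $N(y)=0$, then $b(y)=0$ and $G(y,\cdot)=0$. Otherwise put $X=|p(y,\cdot)|/N(y)$, so that $\E_zX^2=1$. By \eqref{eq:hc} and Cauchy--Schwarz,
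\[
e^{-2d}\le(\E_zX)^2\le\E_z\min\{X,1\}\cdot\E_z\big[X\max\{X,1\}\big]\le2\,\E_z|G| .
\]
Since $fG=|G|$ and $1-|\E_zf|=2b(y)$,
\[
\Cov_z(f,G)=\E_z|G|-\E_zf\cdot\E_zG\ge2b(y)\,\E_z|G|\ge e^{-2d}b(y).
\]

For $i\in U$ we have $|D_iG|\le|D_ip|/N$. Split $D_ip$ by its degree in $z$ and apply \eqref{eq:hc} for fixed $y$:
\[
\big(\E_z|D_iG|^r\big)^{1/r}\le\sum_{j=1}^dr^{(j-1)/2}\Big(\sum_{S\ni i,\ |S|=j}\frac{c_S(y)^2}{N(y)^2}\Big)^{1/2}.
\]
Take the $L_r$ norm in $y$. Cauchy--Schwarz in $j$ and the triangle inequality in $L_{r/2}$ give
\[
\sum_{i\in U}\norm{D_iG}_r^2\le d\sum_{j=1}^dj\,r^{j-1}\sum_{|S|=j}\norm{c_S/N}_r^2 .
\]
The vector $(c_S)_{|S|=j}$ has degree at most $d-j$ and length at most $N$. So the inner sum is at most $H_{d-j}(r)$.
\end{proof}

\begin{lemma}[Cost of discarding a set]\label{lem:cost}
Let $M=\sum_{i\in U}\theta_i^2$. For every $r\ge4$,
\[
e^{-2d}\,\E b(y)\le32\,\frac{\eta}{\sqrt\delta}+128\,\Gamma_d(r)^{1/2}M^{1/2-1/r}.
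\]
\end{lemma}

\begin{proof}
Take $h$ and $G$ from Lemmas~\ref{lem:smooth} and~\ref{lem:witness}. Since $|G-\E_zG|\le2$,
\begin{equation}\label{eq:swap}
e^{-2d}\,\E b(y)\le8\eta+\E_y\Cov_z(h,G).
\end{equation}
For the rest of this proof, $T_t$ acts on $z$ only. Put $h_i^t=T_tD_ih$ and $G_i^t=T_tD_iG$. Expanding in the Fourier basis of $z$, and using $\int_0^12jt^{2j-1}\,dt=1$ for $j\ge1$, we get
\begin{equation}\label{eq:cov}
\E_y\Cov_z(h,G)=\int_0^12t\sum_{i\in U}\E[h_i^tG_i^t]\,dt .
\end{equation}
Fix $t<1$ and let $\kappa=(1-t^2)^{-1/2}\ge1$. By \eqref{eq:grad}, the vectors $(h_i^t)_{i\in U}$ and $(G_i^t)_{i\in U}$ have length at most $\kappa$ everywhere. Lemma~\ref{lem:smooth} gives
\[
|h_i^t|\le T_tA_i+m_i,\qquad\text{where } m_i=\min\{|h_i^t|,\ T_t\one_{E_i}\}.
\]
For the first part, Cauchy--Schwarz and Jensen's inequality give
\[
\sum_{i\in U}\E\big[(T_tA_i)|G_i^t|\big]\le\kappa\,\E|A|\le12\kappa\eta/\sqrt\delta .
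\]
For the second part, $\norm{m_i}_1\le64\theta_i$ and $\sum_{i\in U}\norm{m_i}_2^2\le\kappa^2$. Let $r'=r/(r-1)$. Then $\norm{m_i}_{r'}\le\norm{m_i}_1^{1-2/r}\norm{m_i}_2^{2/r}$, and H\"older's inequality over $i$ yields
\[
\Big(\sum_{i\in U}\norm{m_i}_{r'}^2\Big)^{1/2}\le(64^2M)^{1/2-1/r}\kappa^{2/r}\le64\kappa M^{1/2-1/r}.
\]
As $T_t$ is a contraction on $L_r$, Lemma~\ref{lem:witness} now gives
\[
\sum_{i\in U}\E\big[m_i|G_i^t|\big]\le\sum_{i\in U}\norm{m_i}_{r'}\norm{D_iG}_r\le64\kappa\,\Gamma_d(r)^{1/2}M^{1/2-1/r}.
\]
Insert both bounds in \eqref{eq:cov} and use $\int_0^12t\kappa\,dt=2$. Since $8\eta\le8\eta/\sqrt\delta$, the lemma follows from \eqref{eq:swap}.
\end{proof}

From now on, put
\[
\lambda=1+\frac{\ln(1/\eps)}d,\qquad c_d=\frac{e^{-2d}}{128}.
\]
Let $R=R(d,\eps)$ be any one of the following, with sufficiently large constants:
\begin{equation}\label{eq:R}
\begin{aligned}
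&C^d\lambda^{2(d-1)}&&\text{for any }d\ge1,\\
&C_{d,\gamma}\,\lambda^{d-1+\gamma}&&\text{for any }d\ge1\text{ and }\gamma\in(0,1],\\
&C\lambda^{d-1}&&\text{for }d\in\{1,2\}.
\end{aligned}
\end{equation}

\begin{theorem}[Junta theorem for noise-stable PTFs]\label{thm:main}
Let $f$ be a degree-$d$ PTF and $\eps,\delta\in(0,1/2]$. Suppose that
\[
\NS_\delta(f)\le c_d\,\eps\sqrt\delta\qquad\text{and}\qquad k\ge R\cdot\Big(\frac{\NS_\delta(f)}{\delta\eps}\Big)^2 .
\]
Then the output of Alg.~\ref{alg} is $\eps$-close to $f$. In particular, $k=\lceil R/\delta\rceil$ suffices.
\end{theorem}

\begin{proof}
By \eqref{eq:budget}, each discarded feature has $\theta_i\le\eta/(\delta k)$. Hence $M\le(\eta/\delta)^2/k\le\eps^2/R$. Take $r=4\lambda$, so that $\eps^{-2/r}\le e^{d/2}$. A uniformly random $z^*$ has expected error $\E[2b(1-b)]\le2\,\E b$. By Lemma~\ref{lem:cost},
\[
\Pr[f\ne g]\le\frac\eps2+256\,e^{5d/2}\,\Gamma_d(r)^{1/2}R^{-(1/2-1/r)}\,\eps .
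\]
It therefore suffices that $R^{1-2/r}\ge512^2e^{5d}\Gamma_d(r)$.

Propositions~\ref{prop:uniform}, \ref{prop:sharp} and~\ref{prop:linear}, proved in Sec.~\ref{sec:ratios}, give $\Gamma_d(r)\le Kr^\alpha$ with $K\ge1$, where $(K,\alpha)$ is respectively
\[
\big(d^3\,64^{d-1},\ 2(d-1)\big),\qquad(C_{d,\gamma},\ d-1+\gamma),\qquad(C,\ d-1)\ \text{ for }d\le2 .
\]
For $r\ge4$ we have $r/(r-2)\le2$ and $r^{r/(r-2)}\le4r=16\lambda$. So every $R\ge(512^2e^{5d}K)^2(16\lambda)^\alpha$ is enough, which gives \eqref{eq:R}.
\end{proof}

\begin{remark}[Role of clipping]
The boundedness of $G$ lets \eqref{eq:grad} handle the term $A$ without any factor depending on $r$. This is why the hypothesis of Thm.~\ref{thm:main} contains no logarithm.
\end{remark}

\subsection{Optimality of the threshold and the size}

The construction below extends the halfspace example of \cite[Prop.~14]{DS09}.

\begin{theorem}[Lower bounds]\label{thm:lower}
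Let $d\ge1$ and $0<\eps\le10^{-6}/d$. Put $R_0=\max\{2,\ln(1/\eps)/d\}^{d-1}\ge(\lambda/2)^{d-1}$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item If $I\ge1000\,\eps d\lambda$, some degree-$d$ PTF with $\Inf(f)\le I$ is not $\eps$-close to any junta of size less than $c(I/\eps)^2R_0$.
\item If $\sqrt\delta\le c_d/(1000\,d\lambda)$, some degree-$d$ PTF with $\NS_\delta(f)\le c_d\eps\sqrt\delta$ is not $\eps$-close to any junta of size less than $c\,c_d^2R_0/\delta$.
\item If $\sqrt\delta\le1/(d\lambda)$, then for every $k$, some degree-$d$ PTF with $\NS_\delta(f)\le C\eps\sqrt\delta$ is not $\eps$-close to any $k$-junta.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $w=d-1$ and $\sigma_\ell=\binom\ell w2^{-\ell}$. We have $\sigma_{2w}\ge1/(2w+1)\ge30\eps$. So there is a largest $\ell\ge2w$ with $\sigma\coloneqq\sigma_\ell\ge30\eps$. From
\[
2^{-\ell-1}\le\sigma/2\le\sigma_{\ell+1}<30\eps
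\]
and $\eps\le10^{-6}$ we get $\sigma<60\eps$ and $\ell\ge\ln(1/\eps)$. Hence $\binom\ell w\ge R_0$. Also $\binom\ell w2^{-w}\le(3/2)^\ell$, so $\eps\le\sigma\le2^w(3/4)^\ell$. This gives $\ell\le4d\lambda$.

\emph{Construction.} Take selector bits $u\in\{0,1\}^\ell$, viewed as affine functions of $\pm1$ inputs. For each $S\subseteq[\ell]$ of size $w$, take a separate block $z_S\in\cube^N$, with $N$ odd. For a large constant $B$, let
\[
f=\sgn\Big(B\Big(\sum_au_a-w\Big)+\sum_{|S|=w}\ \prod_{a\in S}u_a\sum_{j=1}^Nz_{S,j}\Big).
\]
This is a degree-$d$ PTF. It equals the majority of $z_S$ if $u=\one_S$ with $|S|=w$. It equals $\sgn(\sum_au_a-w)$ otherwise.

\emph{Distance from juntas.} A junta on fewer than $\frac N4\binom\ell w$ coordinates reads at most $N/2$ bits in at least half of the blocks. The squared degree-one Fourier coefficients of majority are equal and sum to at least $2/\pi$ \cite[Ch.~5]{OD14}. By Parseval, a Boolean function of at most $N/2$ of its bits differs from it with probability at least $1/(4\pi)$. So the junta has error at least $\sigma/(8\pi)>\eps$.

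\emph{Sensitivity.} Flipping a selector bit can change $f$ only if $\sum_au_a=w$ before or after the flip. So the selector bits have total influence at most $2\ell\sigma\le480\,\eps d\lambda$. Majority has total influence at most $\sqrt N$ and noise sensitivity $O(\sqrt\delta)$ \cite[Ch.~5]{OD14}. Applying the noise to $u$ and to the blocks in turn, we obtain
\[
\Inf(f)\le480\,\eps d\lambda+60\eps\sqrt N,\qquad
\NS_\delta(f)\le480\,\eps d\lambda\,\delta+O(\eps\sqrt\delta).
\]
For (a), take the largest odd $N\le(I/(120\eps))^2$. For (b), apply (a) with $I=c_d\eps/\sqrt\delta$ and use \eqref{eq:budget}. For (c), take $N>4k$.
\end{proof}

\subsection{The small-noise limit: total influence}

\begin{corollary}[Bounded influence]\label{cor:inf}
For $\eps\in(0,1/2]$, every degree-$d$ PTF with $\Inf(f)\le I$ is $\eps$-close to a degree-$d$ PTF on $\lceil R(I/\eps)^2\rceil$ features. It is also $\eps$-close to a junta of size $(\Inf(f)/\eps)^{O(d)}$, as conjectured in \cite[Conj.~1]{DS09}.
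\end{corollary}

\begin{proof}
By \eqref{eq:budget}, the hypotheses of Thm.~\ref{thm:main} hold for all small enough $\delta$. This proves the first claim.

For the second, put $I=\Inf(f)$ and let $\beta\le1/2$ be the probability of the rarer value of $f$. If $\beta\le\eps$, a constant function suffices. Otherwise use the edge-isoperimetric inequality $I\ge2\beta\log_2(1/\beta)$ \cite[Ch.~2]{OD14}. It gives $I/\eps\ge2$. Treating $\beta\le\sqrt\eps$ and $\beta>\sqrt\eps$ separately, it also gives $I/\eps\ge\ln(1/\eps)$. Hence $C^d\lambda^{2(d-1)}\le(I/\eps)^{O(d)}$.
\end{proof}

In the range of Thm.~\ref{thm:lower}(a), the optimal size for fixed $d$ is therefore $(I/\eps)^2(\log(1/\eps))^{d-1+o(1)}$ as $\eps\to0$. Uniformly over $d\ge2$, it is $(I/\eps)^2(2\lambda)^{\Theta(d)}$ up to an absolute constant factor.

\section{Hypercontractivity for Ratios}\label{sec:ratios}

If $|q|$ is replaced by the constant $(\E|q|^2)^{1/2}$ in the definition of $H_d(r)$, then \eqref{eq:hc} gives the bound $(r-1)^d$. We show that pointwise normalization leaves the exponent unchanged. Nothing from Sec.~\ref{sec:main} is used here.

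Fix $q$ of degree at most $d$, with $d\ge1$. Put $w_a=q_a^2/|q|^2$, and for $L\ge0$ define
\[
w_a^*(L)=\max\{t:\mu(w_a\ge t)\ge e^{-L}\},\qquad\Phi(L)=\sum_aw_a^*(L).
\]
The function $\Phi$ is nondecreasing.

\begin{lemma}[From quantiles to norms]\label{lem:quantile}
If $\xi$ is a standard exponential variable, then $\sum_a\norm{q_a/|q|}_r^2\le\E\,\Phi(r\xi/2)$.
\end{lemma}

\begin{proof}
Put $s=r/2\ge1$. By Minkowski's inequality,
\[
\norm{q_a/|q|}_r^2=\norm{w_a}_s\le\int_0^\infty\mu(w_a\ge t)^{1/s}\,dt
=\int_0^\infty\Pr\big[e^{-s\xi}\le\mu(w_a\ge t)\big]\,dt=\E\,w_a^*(s\xi).\qedhere
\]
\end{proof}

\begin{definition}[Hitting subspace]
A random linear subspace $V\subseteq\R^n$ is \emph{$(L,\beta)$-hitting} if $\Pr[V\cap A\ne\emptyset]\ge\beta$ for each fixed $A\subseteq\cube^n$ with $\mu(A)\ge e^{-L}$.
\end{definition}

\begin{lemma}[Dimension count]\label{lem:dim}
If some $(L,\beta)$-hitting subspace always has dimension at most $m$, then $\Phi(L)\le\beta^{-1}\binom{m+d}d$.
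\end{lemma}

\begin{proof}
On $V$, the vector $q$ is a polynomial of degree at most $d$ in at most $m$ variables. Its values therefore span a space of dimension at most $\binom{m+d}d$. Let $\Pi$ be the orthogonal projection onto that space. For $x\in V$,
\[
q_a(x)^2=\inner{\Pi e_a}{q(x)}^2\le\Pi_{aa}|q(x)|^2 .
\]
With probability at least $\beta$, the subspace $V$ meets $\{w_a\ge w_a^*(L)\}$. So $\E\,\Pi_{aa}\ge\beta w_a^*(L)$. Sum over $a$ and use $\operatorname{tr}\Pi\le\binom{m+d}d$.
\end{proof}

\subsection{A bound uniform in the degree}

\begin{proposition}[All degrees]\label{prop:uniform}
$H_d(r)\le(8r)^{2d}$ for all $d\ge0$ and $r\ge2$.
\end{proposition}

\begin{proof}
Assume $d\ge1$. Choose a uniform map $\pi:[n]\to[m]$ and independent uniform signs $s_1,\dots,s_n$. Put $x(\zeta)=(s_i\zeta_{\pi(i)})_i$ and $V=\{x(\zeta):\zeta\in\R^m\}$. Given $A$ with $\mu(A)\ge e^{-L}$, let $Z$ be the fraction of $\zeta\in\cube^m$ with $x(\zeta)\in A$. Then $\E Z=\mu(A)$.

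For fixed $\zeta,\zeta'\in\cube^m$, the points $x(\zeta),x(\zeta')$ are uniform, and their coordinate pairs are independent with correlation $\rho=\inner\zeta{\zeta'}/m$. By \eqref{eq:hc}, both points lie in $A$ with probability
\[
\sum_S\rho^{|S|}\widehat{\one_A}(S)^2\le\mu(A)^{2/(1+|\rho|)}\le\mu(A)^2e^{2L|\rho|}.
\]
The average of $e^{2L|\rho|}$ over $\zeta,\zeta'$ is at most $2\cosh(2L/m)^m\le2e^{2L^2/m}$. Thus
\[
\Pr[Z>0]\ge(\E Z)^2/\E Z^2\ge\tfrac12e^{-2L^2/m}.
\]
Take $m=\lfloor L^2/d\rfloor+1$. Lemma~\ref{lem:dim} and $\binom{m+d}d\le e^d(1+m/d)^d$ give
\[
\Phi(L)\le2e^{3d}(2+L^2/d^2)^d .
\]
Finally, $(\E\xi^{2d})^{1/d}=((2d)!)^{1/d}\le4d^2$. By Lemma~\ref{lem:quantile} and Minkowski's inequality, $H_d(r)\le2e^{3d}(2+r^2)^d\le(8r)^{2d}$.
\end{proof}

\subsection{The optimal exponent for fixed degree}

To halve the exponent, we reduce the dimension of the hitting subspace from $L^2$ to $L^{1+o(1)}$. We use the following result of \cite{ALWZ,FKNP}, in the form given in \cite{MNSZ}.

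\begin{lemma}[Spread lemma]\label{lem:spread}
There is an absolute constant $C_0$ with the following property. Let $Y$ be a random $m$-element subset of a finite set $\Omega$, with $m\ge2$. Suppose that $\Pr[\Sigma\subseteq Y]\le\alpha^{|\Sigma|}$ for all $\Sigma\subseteq\Omega$. Include each element of $\Omega$ in $W$ independently with probability $\min\{1,C_0\alpha\ln m\}$. Then, with probability at least $0.9$, the set $W$ contains a set in the support of $Y$.
\end{lemma}

We also need a simple form of hypercontractivity for the erasure channel (compare \cite{NW16}).

\begin{lemma}[Random marginals]\label{lem:erasure}
Let $\mu(A)\ge e^{-L}$ and $\varphi=\one_A/\mu(A)$, and let $t\ge2$ be an integer. Let $B\subseteq[n]$ contain each coordinate independently with probability $\tau$. Then
\[
\E_B\,\E_x\big(\E[\varphi\mid x_B]\big)^t\le\exp(t2^t\tau L).
\]
\end{lemma}

\begin{proof}
If $2^t\tau>1$, use $\varphi\le e^L$. Otherwise put $v=1+2^t\tau\in[1,2]$. For a single bit $x$ and $|a|\le1$,
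\[
1-\tau+\tau\,\E(1+ax)^t\le1+(v-1)a^2\le\norm{1+ax}_v^2\le\norm{1+ax}_v^t .
\]
The middle step is the two-point inequality \cite[Ch.~9]{OD14}. So, on one bit, the positive operator $\varphi\mapsto\E[\varphi\mid B,x_B]$ has norm at most $1$ from $L_v$ to $L_t$. Since $v\le t$, Minkowski's inequality extends this to tensor products. The quantity in the lemma is therefore at most $\norm\varphi_v^t=\mu(A)^{-t(1-1/v)}\le e^{t(v-1)L}$.
\end{proof}

\begin{lemma}[Nearly linear dimension]\label{lem:hit}
For every integer $t\ge2$ and every $L\ge1$, there is an $(L,1/3)$-hitting subspace of dimension at most $C_tL^{1+1/(t-1)}\ln(2L)$.
\end{lemma}

\begin{proof}
Put $m=\lceil t2^tL\rceil$, $K=(16m)^{1/(t-1)}$ and $\alpha=2K\,2^{-n}$.

\emph{Construction.} Assign the coordinates independently and uniformly to blocks $B_1,\dots,B_m$. Let $\Omega=[m]\times\cube^n$, and independently sample $W\subseteq\Omega$ as in Lemma~\ref{lem:spread}. To $(j,\omega)\in\Omega$ associate the vector that equals $\omega$ on $B_j$ and $0$ elsewhere. If $|W|\le20C_0Km\ln m$, let $V$ be the span of the vectors associated with $W$. Otherwise let $V=\{0\}$. Since $\E|W|\le2C_0Km\ln m$, the second case has probability at most $0.1$. The dimension bound holds in both cases.

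\emph{Good points.} Fix $A$ with $\mu(A)\ge e^{-L}$, and let $\varphi=\one_A/\mu(A)$. For $S\subseteq[m]$, put $B_S=\bigcup_{j\in S}B_j$ and $\varphi_S=\E[\varphi\mid x_{B_S}]$. Lemma~\ref{lem:erasure} with $\tau=|S|/m$ gives $\E\varphi_S^t\le e^{|S|}$. Call $x\in A$ \emph{good} if $\varphi_S(x)\le K^{|S|}$ for all nonempty $S$. For $X$ uniform on $A$ and independent of the blocks,
\[
\Pr[\varphi_S(X)>K^{|S|}]=\E\big[\varphi_S\one\{\varphi_S>K^{|S|}\}\big]
\le K^{-(t-1)|S|}\,\E\varphi_S^t\le\Big(\frac e{16m}\Big)^{|S|}.
\]
The sum over nonempty $S$ is at most $e^{e/16}-1<1/4$. So, with probability at least $1/2$ over the blocks, at least half of $A$ is good. Fix such blocks.

\emph{Hitting.} Let $X'$ be a uniform good point. For nonempty $S$, a pattern on $B_S$ that occurs in a good point has probability at most $K^{|S|}2^{-|B_S|}$ under $X$. Hence every pattern on $B_S$ has probability at most $(2K)^{|S|}2^{-|B_S|}$ under $X'$. Let $\omega_j$ agree with $X'$ on $B_j$ and have fresh uniform signs elsewhere. Then $Y=\{(j,\omega_j):j\in[m]\}$ satisfies $\Pr[\Sigma\subseteq Y]\le\alpha^{|\Sigma|}$ for all $\Sigma$.

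By Lemma~\ref{lem:spread}, $W$ contains a possible value of $Y$ with probability at least $0.9$. The $m$ vectors associated with that value sum to a point of $A$. Altogether, $V$ meets $A$ with probability at least $\frac12(0.9-0.1)>1/3$.
\end{proof}

\begin{proposition}[Fixed degree]\label{prop:sharp}
For all $d\ge0$, $\gamma>0$ and $r\ge2$,
\[
(r/2)^d\le H_d(r)\le C_{d,\gamma}\,r^{d+\gamma}.
\]
\end{proposition}

\begin{proof}
Assume $d\ge1$ and choose $t$ with $d/(t-1)<\gamma$. Lemmas~\ref{lem:dim} and~\ref{lem:hit} give $\Phi(L)\le C_{d,\gamma}(1+L)^{d+\gamma}$. Lemma~\ref{lem:quantile} then gives the upper bound.

For the lower bound, take $q_a=\Lambda^{-a}(1+x_a)$ for $a\in[n]$. As $\Lambda\to\infty$, $w_a$ tends to the indicator that $a$ is the first index with $x_a=1$. Letting $n\to\infty$,
\[
H_1(r)\ge\sum_{a\ge1}2^{-2a/r}=(2^{2/r}-1)^{-1}\ge r/2 .
\]
The tensor product of $d$ such vectors on disjoint variables gives $(r/2)^d$.
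\end{proof}

\subsection{The exact order in degree one}

\begin{proposition}[Affine maps]\label{prop:linear}
$H_1(r)\le Cr$ for all $r\ge2$.
\end{proposition}

\begin{proof}
Multiplying the constant term of $q$ by a new uniform sign does not change the law of any $w_a$. So assume $q(x)=Bx$ for a matrix $B$. Fix $L\ge1$, and put $m=C_1L$ for a large constant $C_1\ge24$. We show that $\Phi(L)\le3m$, which suffices by Lemma~\ref{lem:quantile}.

If $\operatorname{rank}B\le m$, let $\Pi$ be the projection onto its range. Then $w_a\le\Pi_{aa}$, so $\Phi(L)\le m$. Otherwise choose $\tau>0$ such that
\[
P=BB^\top(BB^\top+\tau\,\mathrm{Id})^{-1}\qquad\text{and}\qquad Q=B^\top B(B^\top B+\tau\,\mathrm{Id})^{-1}
\]
have trace $m$. Comparing eigenvalues gives
\[
0\preceq Q\preceq\mathrm{Id},\qquad B^\top B\succeq\tau Q,\qquad P^2\preceq P,\qquad
(\mathrm{Id}-P)BB^\top(\mathrm{Id}-P)\preceq\tau P .
\]
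The Hanson--Wright inequality \cite{RV13} states that
\[
\Pr\big[|x^\top Qx-\operatorname{tr}Q|>u\big]\le2\exp\big(-c\min\{u^2/\norm Q_F^2,\ u/\norm Q_{\rm op}\}\big).
\]
Taking $u=m/2$, we get $|Bx|^2\ge\tau m/2$ except with probability $2e^{-cm/4}\le e^{-L}/3$. Now write
\[
q_a(x)=\inner{Pe_a}{Bx}+\inner{B^\top(\mathrm{Id}-P)e_a}{x}.
\]
The square of the first term is at most $P_{aa}|Bx|^2$. The second term is a Rademacher sum of variance at most $\tau P_{aa}$. By Hoeffding's inequality, its square exceeds $6L\tau P_{aa}$ with probability at most $2e^{-3L}\le e^{-L}/3$. So, outside an event of probability less than $e^{-L}$,
\[
w_a\le(2+24L/m)P_{aa}\le3P_{aa}.
\]
Thus $w_a^*(L)\le3P_{aa}$, and $\Phi(L)\le3m$.
\end{proof}

\section{Consequences for Learning}

\begin{corollary}[Attribute-efficient agnostic learning]\label{cor:learn}
Let $\mathcal C$ be the class of degree-$d$ PTFs with $\NS_\delta(f)\le c_d\eps\sqrt\delta$, and let $k=\min\{n,\lceil R/\delta\rceil\}$. Consider any distribution on labeled examples whose marginal on $\cube^n$ is uniform. Given
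\[
O\!\left(\frac{k\log n+(k+1)^d+\log(1/\beta)}{\eps^2}\right)
\]
examples, empirical risk minimization over degree-$d$ PTFs on $k$ features has, with probability at least $1-\beta$, error at most $2\eps$ above that of the best member of $\mathcal C$.
\end{corollary}

\begin{proof}
For each of the at most $n^k$ feature sets, the hypothesis class has VC dimension at most $(k+1)^d$. Apply uniform convergence \cite[Thm.~6.8]{SSBD} to each, with accuracy $\eps/2$ and failure probability $\beta/n^k$. The empirical minimizer is then within $\eps$ of the best hypothesis. By Thm.~\ref{thm:main}, the best hypothesis has error at most $\eps$ above that of the best member of $\mathcal C$.
\end{proof}

\paragraph{Complexity.} Cor.~\ref{cor:learn} bounds the number of examples and makes no claim about running time. With query access to $f$, the selection step is efficient. Indeed, $\theta_i=\rho^2\,\E[D_if(x)D_if(x')]$ for a $\rho^2$-correlated pair $x,x'$. So $O(n\tau^{-2}\log(2n/\beta))$ queries estimate all scores to within $\tau$, with probability at least $1-\beta$. Take $k=\lceil3R/\delta\rceil$ and $\tau=\eps/(k\sqrt\delta)$. Since $\sum_i\theta_i\le\eps/\sqrt\delta$, every discarded feature has $\theta_i\le3\tau$, and $M\le\eps^2/R$ as before. A uniformly random $z^*$ then has expected error at most $\eps$.

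\section{Related Work and Discussion}

The closest results are the halfspace theorems of \cite{DS09,DJSTW}. They rely on regularity and the critical index of a weight vector. The first gives juntas of size $I^2\,\mathrm{poly}(1/\eps)$. General junta theorems appear in \cite{Fri98,Bou02,EKLM}. A separate line of work bounds the total influence of PTFs \cite{Kan14,OAI26} and of rational functions \cite{Gre26} from above. We do not use those bounds.

Several ingredients come from earlier work. Correlating a PTF with its defining polynomial goes back to Gotsman and Linial \cite{GL94}. The term $\E|A|$ is in the spirit of Talagrand's boundary inequality \cite{Tal93}, and semigroup interpolation is a standard way to prove influence inequalities \cite{CL12}. Sums of squared influences were linked to low-degree correlations in \cite{BKS99,KK13}. The trace bound in Lemma~\ref{lem:dim} is the fact, familiar from leverage and sensitivity sampling \cite{LS10}, that squared linear forms have total sensitivity equal to their rank. Klartag and Regev \cite{KR11} used hypercontractivity to study how random subspaces meet subsets of the sphere. The nearest precursor of Sec.~\ref{sec:ratios} that we know is the decision list compression of Lovett, Wu and Zhang \cite{LWZ20}. Their setting corresponds to vectors $q$ whose entries are conjunctions with rapidly decreasing weights.

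\section{Conclusion and Open Problems}

For PTFs of fixed degree, $\eps\sqrt\delta$ is the order of noise sensitivity at which junta approximation begins. Below it, $\delta^{-1}(\log(1/\eps))^{d-1+o(1)}$ features suffice and can be necessary. Two gaps remain: the $o(1)$ in the exponent for $d\ge3$, and the dependence of $c_d$ on the degree. The appendix states these, together with an algorithmic question.

\appendix
\section{Open Problems in Detail}

\subsection{Problem 1: The exact ratio constant}
Is $H_d(r)\le(Cr)^d$ for all $d$? This would give $R=C^d\lambda^{d-1}$. We have proved it only for $d\le1$.

\subsection{Problem 2: A threshold independent of the degree}
The obstruction in Thm.~\ref{thm:lower}(c) has an absolute constant. Can $c_d$ be made absolute without changing the junta size by more than a factor $C^d$?

\subsection{Problem 3: Selection from random examples}
For fixed $d$, can a suitable feature set be found from uniform random examples alone, in time polynomial in $n$, $1/\delta$ and $1/\eps$?

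\end{document}
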